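# The Smallest Stable Class Containing LWF Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain mixed graphs (CMGs) and anterial graphs contain the LWF chain graphs and are stable under marginalization and conditioning. We determine exactly which of their independence models arise from chain graphs by these operations. A model arises in this way if and only if its canonical anterial graph has no obstruction, an obstruction being a certain chordless cycle attached to a chain component. For a CMG with $n$ nodes, a polynomial-time algorithm returns either a chain graph with latent nodes that induces the model, or at most $2n+16$ independence and dependence statements that rule out every chain graph with any number of latent and selection nodes. We show that $n-4$ statements may be needed, so that no finite set of axioms singles out these models among those of CMGs. We also solve the corresponding problem for directed acyclic graphs.

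*AMS subject classifications.* Primary 62H99; secondary 62A99.

*Keywords.* Anterial graph, chain graph, independence model, LWF Markov property, marginalization and conditioning, Markov equivalence, segregated graph.

## 1. Introduction

A graphical model records conditional independence statements as separations in a graph. When some variables are hidden and others are fixed by selection, the statements that remain need not be those of a graph of the original kind. One then looks for a larger class of graphs that is stable under marginalization and conditioning, and ideally for one that contains no superfluous models.

For directed acyclic graphs (DAGs), both aims are met by the ancestral graphs of Richardson and Spirtes [9]. For chain graphs (CGs) with the Lauritzen–Wermuth–Frydenberg (LWF) Markov property [4, 6], the first aim was met by Sadeghi [10], whose main theorems show that chain mixed graphs (CMGs) and anterial graphs (AnGs) form stable classes. Propositions 7 and 9 of [10] describe the graphs that the algorithms of that paper generate from CGs. Shpitser [12] showed that margins of CGs can also be represented by segregated graphs, in which no line meets an arc.

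These descriptions concern particular graphs, and they are not invariant under Markov equivalence. A CMG may violate all of them and still induce the independence model of a CG with latent nodes. Teh, Sadeghi and Soo [15, Example 1] observed that replacing the arcs of an AnG by latent parents can change its model, but this does not exclude other arrangements of latent nodes. Meek and Sadeghi [8] recently characterized Markov equivalence for a class that includes the maximal CMGs. To our knowledge, none of this work gives a criterion for whether the model of a given CMG comes from a CG.

We give such a criterion, and thereby sharpen the stability theorem of [10] to a smallest possible class. Theorem 1 characterizes the models that come from CGs by the absence of certain chordless cycles in a canonical graph. The test takes polynomial time, and either answer comes with a certificate. The graphs that pass the test form a stable class with exactly one graph for each such model. The associated operation of marginalization and conditioning can be performed in stages, without the maximality assumption of [10, Theorems 5 and 7]. Theorem 2 gives the criterion for DAGs. Theorem 3 shows that the size of our negative certificates is asymptotically optimal within a factor of two, and that there are minimal models outside the class on any number $n\ge4$ of nodes.

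The closest precedent for the form of the criterion is the theorem of Andersson, Madigan and Perlman [1] that a CG is Markov equivalent to a DAG exactly when the closure graphs of its components are chordal. Sources of the individual tools are named where the tools are introduced.

Section 2 contains definitions, and Section 3 a moralization criterion. Section 4 constructs the canonical graph. The main result is in Section 5, its analogue for DAGs in Section 6, and the lower bound in Section 7. Section 8 discusses probability distributions and related classes of graphs. The longer proofs are collected in the Appendix.

## 2. Definitions for mixed graphs and independence models

### 2.1. Graph theoretical definitions

All graphs are finite and have no loops. A *mixed graph* has *lines* $u-v$, *arrows* $u\to v$ and *arcs* $u\leftrightarrow v$. If $u\to v$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. The endpoints of an arc are *spouses*. We write $u\mathrel{*\!\!\to}v$ for an arrow or arc with an arrowhead at $v$.

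Walks may repeat nodes and edges; paths may not. A walk is *semi-directed* if each of its edges is a line or an arrow pointing forward. The set $\operatorname{Ant}(X)$ consists of $X$ and all nodes with a semi-directed walk to $X$. Its members are *anterior* to $X$. We abbreviate $\operatorname{Ant}(\{u,v\}\cup C)$ to $\operatorname{Ant}(u,v,C)$, omit braces around single nodes, and indicate the graph by a subscript when needed. A set $A$ is *anterior* if $\operatorname{Ant}(A)=A$.

A *CMG* is a mixed graph in which no semi-directed cycle contains an arrow. A CMG is

- a *CG* if it has no arcs;
- an *AnG* if neither endpoint of any arc is anterior to the other;
- *segregated* if no node is an endpoint of both a line and an arc.

The *components* of a CMG are the connected components of the graph formed by its lines. The anterior relation partially orders them. A component $\sigma$ inside an anterior set $A$ is *terminal* in $A$ if it has no child in $A$; then $A\setminus\sigma$ is anterior. If $A\subsetneq A'$ are anterior, then $A'\setminus A$ contains a component that is terminal in $A'$. Every terminal component of $\operatorname{Ant}(X)$ meets $X$.

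In an undirected graph, a set is *complete* if its nodes are pairwise adjacent, and a node is *simplicial* if its neighbours form a complete set. A *hole* is a chordless cycle with at least four nodes, and a graph without holes is *chordal*. By Dirac's theorem [3], a chordal graph is complete or has two non-adjacent simplicial nodes. It therefore has a simplicial node outside any complete proper subset of its nodes.

### 2.2. Separation, marginalization and conditioning

A *section* of a walk is a maximal subwalk made of lines, possibly a single node. It is a *collider* if the walk has an arrowhead pointing to it on both sides. A walk is *connecting* given $C$ if its collider sections meet $C$ and its other sections avoid $C$.

For disjoint sets $X,Y,C$, we write $X\perp Y\mid C$ if no walk between $X$ and $Y$ is connecting given $C$. This is the $c$-separation of [10], which for CGs gives the LWF Markov property. The triples $\langle X,Y\mid C\rangle$ with $X\perp Y\mid C$ form the *independence model* $\mathcal J(G)$. It is determined by the triples in which $X$ and $Y$ are single nodes. Graphs with the same model are *Markov equivalent*.

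A set $C$ with $u\perp v\mid C$ is a *separator* of $u$ and $v$. It is *irreducible* if no set $C\setminus w$ with $w\in C$ is a separator. Distinct nodes without a separator are *inseparable*, and a graph is *maximal* if all inseparable pairs are adjacent.

Let $\mathcal J$ be a model over $V$, and let $M,C\subseteq V$ be disjoint. Marginalizing over $M$ and conditioning on $C$ gives the model

$$\alpha(\mathcal J;M,C)=\{\langle X,Y\mid Z\rangle:\ X,Y,Z\subseteq V\setminus(M\cup C),\ \langle X,Y\mid Z\cup C\rangle\in\mathcal J\}.$$

We call it a *minor* of $\mathcal J$. It is *proper* if $M\cup C\ne\varnothing$, and it is a *margin* if $C=\varnothing$. By definition,

$$\alpha(\alpha(\mathcal J;M,C);M_1,C_1)=\alpha(\mathcal J;M\cup M_1,C\cup C_1).\tag{1}$$

A class of models is *stable* if it is closed under taking minors. Let $\mathcal L$ be the class of minors of CG models, and $\mathcal D$ the class of minors of DAG models. By (1), these are the smallest stable classes containing the CG models and the DAG models respectively.

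We use two results of Sadeghi.

**(S1)** [10, Theorem 6]. For a CMG $G$, the algorithms of [10] generate a CMG $\alpha_{CMG}(G;M,C)$ whose model is $\alpha(\mathcal J(G);M,C)$.

**(S2)** [10, Theorem 4 and Proposition 4]. For a CG $D$, the model $\alpha(\mathcal J(D);\varnothing,C)$ is induced by the following CG. Join by a line any two parents of a common component in $\operatorname{Ant}(C)$, turn all arrows inside $\operatorname{Ant}(C)$ into lines, and delete $C$.

Thus every member of $\mathcal L$ is the model of a CMG, and is also a margin of a CG model.

## 3. A moralization criterion for CMGs

In this section $G$ is a CMG. A *collider walk* is a single edge or a walk

$$u\mathrel{*\!\!\to}\rho_1\leftrightarrow\cdots\leftrightarrow\rho_r\mathrel{\leftarrow\!\!*}v,\qquad r\ge1,$$

with inner sections $\rho_1,\dots,\rho_r$. The part of a collider walk from the last node of one section to the first node of a later section is again a collider walk.

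Collider walks can also be *glued*. Suppose that one of them ends with an arrowhead at $s$, another starts with an arrowhead at $s'$, and $s,s'$ lie in the same component. Joining them by a path of lines from $s$ to $s'$ gives a collider walk.

For an anterior set $A$, let $G^m_A$ be the undirected graph on $A$ in which distinct nodes are adjacent if a collider walk inside $A$ joins them. If $A\subseteq A'$, then $G^m_A$ is a subgraph of $G^m_{A'}$, though not necessarily an induced one. For a CG, $G^m_A$ is the usual moral graph. The following lemma adapts the criteria of [4] and [9].

**Lemma 1.** *We have $u\perp v\mid C$ if and only if every path between $u$ and $v$ in $G^m_{\operatorname{Ant}(u,v,C)}$ meets $C$.*

Its basic consequences are familiar from ancestral graphs.

**Lemma 2.**

*(a) If $\sigma$ is terminal in an anterior set $A$, then the neighbours of $\sigma$ in $G^m_A$ that lie outside $\sigma$ form a complete set.*

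*(b) If $u\perp v\mid C$ and $w\in\operatorname{Ant}(u,v,C)\setminus\{u,v\}$, then $u\perp v\mid C\cup w$.*

*(c) Nodes $u$ and $v$ are inseparable if and only if they are adjacent in $G^m_{\operatorname{Ant}(u,v)}$.*

*(d) Every irreducible separator of $u$ and $v$ is contained in $\operatorname{Ant}(u,v)$.*

The next lemma is our tool for proving Markov equivalence.

**Lemma 3.**

*(a) Let $A\subseteq A'$ be anterior. Suppose that $G^m_B$ is an induced subgraph of $G^m_{A'}$ for every anterior $B$ with $A\subseteq B\subseteq A'$. Then a subset of $A$ separates two nodes of $A$ in $G^m_A$ if and only if it does so in $G^m_{A'}$.*

*(b) Let $H$ be a CMG on the same nodes, with $\operatorname{Ant}_G(x)\subseteq\operatorname{Ant}_H(x)$ for all $x$. Suppose that $G^m_A$ is an induced subgraph of $H^m_{\operatorname{Ant}_H(A)}$ for every anterior set $A$ of $G$. Then $\mathcal J(G)=\mathcal J(H)$.*

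## 4. Canonical anterial graphs

Let $G$ be a CMG. We write $w\preceq x$ if

$$u\perp v\mid C\quad\Longrightarrow\quad u\perp v\mid C\cup w$$

whenever $x\in\{u,v\}\cup C$ and $w\notin\{u,v\}$. This relation depends only on $\mathcal J(G)$.

If $w\not\preceq x$, we call two triples that violate the implication a *witness*. By Lemma 2(b), $w$ is not anterior to $x$ in any CMG that agrees with $G$ on a witness, even if that CMG has additional nodes. This way of detecting arrowheads is standard in causal discovery [2], and the implication is closely related to the ordered upward stability of [11].

The definition involves exponentially many sets $C$, but it reduces to a condition on pairs of nodes.

**Lemma 4.** *The following are equivalent.*

*(i) $w\preceq x$.*

*(ii) For every anterior set $A\ni x$, the graph $G^m_A$ is an induced subgraph of $G^m_{A\cup\operatorname{Ant}(w)}$.*

*(iii) For all distinct $u,v$, if they are adjacent in $G^m_{\operatorname{Ant}(u,v,x,w)}$, then they are adjacent in $G^m_{\operatorname{Ant}(u,v,x)}$.*

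*Moreover, $\preceq$ is transitive, and $w\in\operatorname{Ant}(x)$ implies $w\preceq x$.*

Define $G^*$ to have one edge between each inseparable pair $w,x$, with an arrowhead at $w$ exactly when $w\not\preceq x$.

**Proposition 1.** *For a CMG $G$ with $n$ nodes, $G^*$ is a maximal AnG that is Markov equivalent to $G$. It can be computed in time $O(n^6)$, together with a witness for each pair $w\not\preceq x$.*

We call a CMG *canonical* if $G=G^*$. Each Markov equivalence class contains exactly one canonical graph.

The idea of a representative with as few arrowheads as possible goes back to Frydenberg's largest chain graph [4]. Meek and Sadeghi [8] construct a canonical representation for mixed graphs from separable pairs and what they call induced arrowheads. Our construction follows the same principle, and we do not claim the existence of such a representative as new. We include a proof because we need the preorder and its witnesses in the form above.

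## 5. The smallest stable class containing CGs

### 5.1. Closure graphs and obstructions

Let $\tau$ be a component of an AnG. Its *boundary* $\partial\tau$ is the set of parents and spouses of its nodes. The boundary is disjoint from $\tau$, and all edges inside $\tau$ are lines. For $e\in\partial\tau$, the edges between $e$ and $\tau$ are either all arrows from $e$ or all arcs.

The *closure graph* $\overline\tau$ is the undirected graph on $\tau\cup\partial\tau$ in which two nodes are adjacent if they are adjacent in the AnG or both lie in $\partial\tau$. A node of $\overline\tau$ is *marked* if it lies in $\partial\tau$ or has a spouse. A *piece* is a connected component of the subgraph of $\overline\tau$ induced by the unmarked nodes.

An *obstruction* is a hole of a closure graph that contains two non-adjacent marked nodes. For example, in

$$F_4:\qquad k\leftrightarrow i-j\leftarrow l,$$

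the closure graph of $\{i,j\}$ is the cycle $k,i,j,l$. It is an obstruction because $i$ and $l$ are marked.

A hole of $\overline\tau$ has at most two nodes in $\partial\tau$, and if it has two, they are consecutive. It therefore has a *frame*: four consecutive nodes $a,b,c,d$ such that every node of the hole other than $b$ and $c$ lies in $\tau$.

**Lemma 5.** *For a component $\tau$ of an AnG, the following are equivalent.*

*(i) $\overline\tau$ contains no obstruction.*

*(ii) No hole of $\overline\tau$ has a frame $a,b,c,d$ in which $a$ and $c$ are marked.*

*(iii) The marked nodes induce a chordal subgraph of $\overline\tau$, and for each piece $L$, the neighbours of $L$ outside $L$ form a complete set in $\overline\tau$.*

*These conditions can be tested in polynomial time. If they fail, a hole and a frame violating (ii) can be found in polynomial time.*

### 5.2. Generating a CG with latent nodes

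To *split off* a subset $L$ of a component $\tau$ is to replace each line between $\tau\setminus L$ and $L$ by an arrow into $L$. The following lemma extends to AnGs the splitting of CG components studied in [14].

**Lemma 6.** *Let $\tau$ be a component of an AnG. Let $L$ be a nonempty connected proper subset of $\tau$ whose neighbours outside $L$ form a complete set in $\overline\tau$. Splitting off $L$ gives a Markov equivalent AnG. In it, $L$ and $\tau\setminus L$ are components, and the closure graph of $\tau\setminus L$ is $\overline\tau$ with $L$ deleted.*

Once no line meets an arc, the arcs can be read as latent parents, just as in ancestral graphs; compare [9, 12].

**Lemma 7.** *Let $H$ be a segregated CMG. Replace each arc $x\leftrightarrow y$ by $x\leftarrow m_{xy}\to y$, where $m_{xy}$ is a new node. The result is a CG whose margin on the nodes of $H$ is $\mathcal J(H)$.*

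**Algorithm 1** (Generating a CG with latent nodes from a CMG $G$).

1. Compute $G^*$.
2. If $G^*$ has an obstruction, stop.
3. For each component $\tau$ of $G^*$ that has a spouse, split off its pieces one at a time. Then, while the remainder of $\tau$ has more than one node, split off one of its nodes that is simplicial in its current closure graph.
4. Replace the arcs by new nodes as in Lemma 7.

**Proposition 2.** *If $G^*$ has no obstruction, step 3 generates a segregated AnG that is Markov equivalent to $G$, and step 4 generates a CG with margin $\mathcal J(G)$.*

*Proof.* A component with a spouse contains a marked node, so its pieces are proper subsets. Deleting one piece does not change the neighbours of another. By Lemmas 5(iii) and 6, all pieces can therefore be split off, and the remainder has a chordal closure graph.

The boundary is complete, so Dirac's theorem provides a simplicial node in the remainder. Lemma 6 applies to this node, and its deletion preserves chordality. These operations do not affect the closure graphs of other components. At the end, each node with a spouse is a component by itself, and Lemma 7 applies. ∎

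For example, add the arc $k\leftrightarrow j$ to $F_4$. The resulting graph is canonical and violates the conditions of [10, Propositions 7 and 9]. Replacing its arcs by latent parents would destroy $l\perp i\mid j$. However, it has no obstruction, and after $i-j$ is changed to $i\leftarrow j$ the replacement preserves the model.

### 5.3. Ruling out all CGs

Let $\mathcal J$ be a model over $V$. A *refutation* of $\mathcal J$ is a set $R$ of triples over $V$ such that no $\mathcal J'\in\mathcal L$ over $V$ satisfies $\mathcal J'\cap R=\mathcal J\cap R$. Thus $R$ lists independencies and dependencies of $\mathcal J$ that no CG with latent and selection nodes can reproduce.

We first show that a hole forces a nontrivial component in any such CG.

**Lemma 8.** *Let $G$ be canonical, with node set $V$ of size $n$. Let $a,b,c,d$ be a frame of a hole of $\overline\tau$. In polynomial time one can find a set $C_1\subseteq V$ and a set $R_0$ of at most $2n+6$ triples with the following property. If a CG $D$ on a superset of $V$ agrees with $G$ on $R_0$, then:*

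*(a) $C_1$ is an irreducible separator of $a$ and $c$ in $D$;*

*(b) $D$ has a component $\sigma$, terminal in $\operatorname{Ant}_D(a,c)$, that meets both $C_1$ and $\{a,c\}$ and satisfies $\sigma\cap\{a,c\}\subseteq\tau$.*

When $a$ and $c$ are marked, ten further triples force a connection between them through the parents of $\sigma$.

**Proposition 3.** *If a canonical graph with $n$ nodes has an obstruction, then its model has a refutation with at most $2n+16$ triples, which can be found in polynomial time.*

### 5.4. The characterization

We can now state the main result.

**Theorem 1.** *For a CMG $G$ with $n$ nodes, the following are equivalent.*

*(i) $\mathcal J(G)$ is obtained from a CG by marginalization and conditioning.*

*(ii) $\mathcal J(G)$ is obtained from a CG by marginalization alone.*

*(iii) $G$ is Markov equivalent to a segregated AnG.*

*(iv) $G^*$ has no obstruction.*

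*There is a polynomial-time algorithm that returns either a CG as in (ii), with one latent node for each arc of $G^*$, or a refutation of $\mathcal J(G)$ with at most $2n+16$ triples.*

*Proof.* Proposition 2 gives (iv)⇒(iii), Lemma 7 gives (iii)⇒(ii), and (ii)⇒(i) is immediate. Propositions 1 and 3 give (i)⇒(iv). For the last assertion, run Algorithm 1, and use Proposition 3 if it stops at step 2. ∎

The relation among (i), (ii) and segregated graphs is essentially contained in [10, 12]. The new parts are criterion (iv), the algorithm and the refutation.

The passage from $G$ to $G^*$ cannot be omitted. Adding $l\to k$ to $F_4$ gives a maximal AnG with an obstruction. It is nevertheless Markov equivalent to the DAG with arrows $l\to j\to i\to k$ and $l\to k$.

We obtain the following sharp form of the stability theorem. Let $\mathcal R$ be the class of canonical graphs without obstructions, and put

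$$\alpha^*(G;M,C)=\big(\alpha_{CMG}(G;M,C)\big)^*.$$

**Corollary 1.** *For every CMG $G$, the graph $\alpha^*(G;M,C)$ is a maximal AnG with model $\alpha(\mathcal J(G);M,C)$. For all disjoint $M,C,M_1,C_1$,*

$$\alpha^*(\alpha^*(G;M,C);M_1,C_1)=\alpha^*(G;M\cup M_1,C\cup C_1).$$

*The operation $\alpha^*$ maps $\mathcal R$ into $\mathcal R$ and maps the CGs onto $\mathcal R$. The map $G\mapsto\mathcal J(G)$ is a bijection from $\mathcal R$ to $\mathcal L$, the smallest stable class containing the CG models.*

*Proof.* The first assertion follows from (S1) and Proposition 1. Canonical graphs with the same model are equal, so the displayed identity follows from (1). Theorem 1 gives the bijection. The remaining assertions follow from the definition and stability of $\mathcal L$. ∎

## 6. The smallest stable class containing DAGs

The same closure graphs show when the generating graph can be chosen to be a DAG. By [9], part (b) below also decides whether a CMG is Markov equivalent to an ancestral graph.

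**Theorem 2.** *Let $G$ be a CMG.*

*(a) $\mathcal J(G)$ is a margin of a DAG model if and only if every closure graph of $G^*$ is chordal.*

*(b) $\mathcal J(G)\in\mathcal D$ if and only if $\overline\tau$ is chordal for every component $\tau$ of $G^*$ with $\partial\tau\ne\varnothing$.*

*Both conditions can be tested, and a generating DAG found when they hold, in polynomial time.*

## 7. Minimal models outside the class

One might hope to recognize $\mathcal L$ by inspecting minors of bounded size, or by finitely many rules resembling the graphoid axioms. Neither is possible, even for models already known to come from CMGs.

For $n\ge4$, let $W$ be a set of $n-4$ nodes. Define the AnG $F_n$ on $W\cup\{i,j,k,l\}$ as follows. All pairs in $\tau=W\cup\{i,j\}$ are joined by lines, and the other edges are

$$k\leftrightarrow y\quad(y\in\tau\setminus j),\qquad\qquad l\to y\quad(y\in\tau\setminus i).$$

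**Theorem 3.** *For every $n\ge4$:*

*(a) $\mathcal J(F_n)\notin\mathcal L$;*

*(b) every proper minor of $\mathcal J(F_n)$ lies in $\mathcal D$;*

*(c) on any set of fewer than $n-4$ triples, $\mathcal J(F_n)$ agrees with a margin of a DAG model.*

Hence the worst-case size of a smallest refutation, over CMG models on $n$ nodes outside $\mathcal L$, lies between $n-4$ and $2n+16$.

By an *axiom* we mean a finite Boolean combination of statements $\langle X,Y\mid Z\rangle\in\mathcal J$, where $X,Y,Z$ are set expressions in variables for nodes and node sets. It is required to hold for all values of the variables. Side conditions not involving $\mathcal J$, such as disjointness, are allowed. The compositional graphoid properties [5] and singleton transitivity [11] have this form.

**Corollary 2.** *For every finite set of axioms valid in $\mathcal D$, some AnG model outside $\mathcal L$ satisfies them all. In particular, neither $\mathcal L$ nor $\mathcal D$ is characterized among CMG models by finitely many axioms.*

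*Proof.* Suppose each axiom mentions at most $m$ triples, and take $n>m+4$. By Theorem 3(c), an instance violated by $\mathcal J(F_n)$ would also be violated by a member of $\mathcal D$. ∎

Results of this kind began with Studený's theorem for probabilistic independence models [13]. Li [7] showed that DAG models have no axiomatization by disjunctive clauses, because they are not closed under marginalization. That argument does not apply to the stable classes considered here.

## 8. Probabilistic independence models and other classes of graphs

Obstructions occur in actual distributions. For independent standard normal variables $\varepsilon_1,\dots,\varepsilon_4$, let

$$X_l=\varepsilon_1,\quad X_j=\varepsilon_1+\varepsilon_2,\quad X_i=\varepsilon_1+\varepsilon_2+\varepsilon_3,\quad X_k=\varepsilon_2+\varepsilon_3+\varepsilon_4.$$

The only vanishing marginal or partial correlations are $\rho_{kl}$, $\rho_{li\cdot j}$ and $\rho_{kj\cdot il}$. The independence model of this distribution is therefore $\mathcal J(F_4)$, which is not in $\mathcal L$. Our results concern exact independence structures. They exclude explanations that are faithful to a CG, and do not exclude independencies caused by cancellation of parameters.

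The equilibrium models of [15] use *chain-connected* AnGs, in which a spouse of one node of a component is a spouse of all its nodes. This class also goes beyond $\mathcal L$. Consider

$$a\to c-d\leftarrow b,\qquad k\leftrightarrow c,\quad k\leftrightarrow d.$$

Any two of $a,b,k$ are separated by $\varnothing$ but not by $c$. The statements $a\perp d\mid\{b,c\}$ and $b\perp c\mid\{a,d\}$ hold, and both fail when $k$ is added to the separator. Hence the graph is canonical. The hole $a,c,d,b$ is an obstruction, so no choice of latent and selection nodes in a CG produces this model.

## Appendix: proofs

### Proof of Lemma 1

Put $A=\operatorname{Ant}(u,v,C)$.

**From a connecting walk to a path.** Let $\pi$ connect $u$ and $v$ given $C$. An arrow of $\pi$ leaves each inner non-collider section on at least one side. Following $\pi$ in that direction, we use only lines and forward arrows until we reach a collider section or an endpoint. Hence $\pi$ lies in $A$.

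List in order the occurrences of nodes on non-collider sections. None is in $C$, and consecutive ones are joined by collider walks. This gives a walk, and hence a path, in $G^m_A$ that avoids $C$.

**From a path to a connecting walk.** Take a path in $G^m_A$ that avoids $C$, and replace its edges by collider walks. We obtain a walk in $A$ between $u$ and $v$ whose non-collider sections avoid $C$. Among all such walks, choose one with the fewest collider sections disjoint from $C$. Suppose that it has such a section $\rho$, and let $x$ lie on $\rho$.

If $x\in\operatorname{Ant}(C)$, take a shortest semi-directed path from $x$ to $C$, and insert it at $x$, followed by its reverse. If the path has only lines, the enlarged section meets $C$. Otherwise the section at the turning point is a collider meeting $C$, and all other new sections are non-colliders avoiding $C$.

If $x\notin\operatorname{Ant}(C)$, we may assume $x\in\operatorname{Ant}(v)$. Replace the part of the walk after $x$ by a semi-directed path to $v$. This path avoids $C$, and all sections from the one containing $x$ onwards are non-colliders.

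Both cases contradict the choice of the walk. ∎

### Proof of Lemma 2

(a) A collider walk in $A$ from a node outside $\sigma$ to $s\in\sigma$ cannot end in a line. It cannot end in an arrow out of $s$ either, since $\sigma$ is terminal. So it has an arrowhead at $s$, and any two such walks can be glued.

(b) Adding $w$ to $C$ does not change the anterior set in Lemma 1.

(c) An edge $uv$ of $G^m_{\operatorname{Ant}(u,v)}$ belongs to every $G^m_{\operatorname{Ant}(u,v,C)}$. If there is no such edge, $\operatorname{Ant}(u,v)\setminus\{u,v\}$ is a separator.

(d) Suppose that an irreducible separator $C$ is not contained in $\operatorname{Ant}(u,v)$. Then $A=\operatorname{Ant}(u,v,C)$ has a terminal component $\sigma$ outside $\operatorname{Ant}(u,v)$, and $\sigma$ contains some $w\in C$. By irreducibility, $G^m_A$ has a path between $u$ and $v$ avoiding $C\setminus w$. By (a), deleting its nodes in $\sigma$ leaves a path. This path avoids $C$, a contradiction. ∎

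### Proof of Lemma 3

(a) Take a path in $G^m_{A'}$ with endpoints in $A$. If $A'\ne A$, choose a component $\sigma\subseteq A'\setminus A$ that is terminal in $A'$. By Lemma 2(a), deleting the nodes in $\sigma$ leaves a path in $G^m_{A'}$. By hypothesis, this is a path in $G^m_{A'\setminus\sigma}$. Induction gives a path in $G^m_A$ that uses only nodes of the original path. The other direction holds because $G^m_A$ is a subgraph of $G^m_{A'}$.

(b) Put $A=\operatorname{Ant}_G(u,v,C)$ and $A'=\operatorname{Ant}_H(u,v,C)$. Both are anterior in $G$. Every anterior set $B$ of $G$ between them has $\operatorname{Ant}_H(B)=A'$, so $G^m_B$ is an induced subgraph of $H^m_{A'}$. In particular, $G^m_{A'}=H^m_{A'}$. Now apply (a) and Lemma 1. ∎

### Proof of Lemma 4

**(i)⇒(iii).** Suppose that $u,v$ violate (iii), and put $C=\operatorname{Ant}(u,v,x)\setminus\{u,v\}$. Then $w\notin\operatorname{Ant}(u,v,x)$. By Lemma 1, $C$ separates $u$ and $v$ but $C\cup w$ does not. This is a witness for $w\not\preceq x$.

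**(iii)⇒(ii).** Suppose that (ii) fails. Then there are an anterior set $A\ni x$, distinct nodes $u,v\in A$ that are not adjacent in $G^m_A$, and a collider walk $\pi$ between them inside $A\cup\operatorname{Ant}(w)$. Choose these to minimize $|A|$ plus the length of $\pi$.

By (iii), $A\ne\operatorname{Ant}(u,v,x)$, so $A$ has a terminal component $\sigma$ avoiding $u,v,x$. The walk $\pi$ meets $\sigma$, since otherwise $A\setminus\sigma$ would give a smaller counterexample. Let $s$ and $s'$ be the first and last nodes of a section of $\pi$ in $\sigma$.

The subwalks from $u$ to $s$ and from $s'$ to $v$ are shorter collider walks. By minimality, $us$ and $s'v$ are edges of $G^m_A$. By Lemma 2(a), so is $uv$, a contradiction.

**(ii)⇒(i).** Let $u\perp v\mid C$ be as in the definition of $\preceq$. Put $A=\operatorname{Ant}(u,v,C)$ and $A'=A\cup\operatorname{Ant}(w)$. Each anterior set $B$ between $A$ and $A'$ contains $x$ and satisfies $B\cup\operatorname{Ant}(w)=A'$. By (ii) and Lemma 3(a), $C$ separates $u$ and $v$ in $G^m_{A'}$. Hence so does $C\cup w$, and Lemma 1 applies.

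**The final assertions.** If $w\in\operatorname{Ant}(x)$, then (ii) is trivial. Suppose that $w\preceq x\preceq y$, and let $A\ni y$ be anterior. Applying (ii) twice shows that $G^m_A$ is induced in $G^m_{A\cup\operatorname{Ant}(x,w)}$. It is then induced in the intermediate graph $G^m_{A\cup\operatorname{Ant}(w)}$, so $w\preceq y$. ∎

### Proof of Proposition 1

Repeated use of Lemma 4(ii) gives the following.

> **(A)** If $A\subseteq A'$ are anterior in $G$, and each node of $A'$ is $\preceq$ some node of $A$, then $G^m_A$ is an induced subgraph of $G^m_{A'}$.

Take $A=\operatorname{Ant}_G(u,v)$ and $A'=\{w:w\preceq u\text{ or }w\preceq v\}$. With Lemma 2(c), this yields:

> **(B)** If a collider walk of $G$ joins distinct nodes $u$ and $v$, and each of its nodes is $\preceq u$ or $\preceq v$, then $u$ and $v$ are adjacent in $G^*$.

The definition of $G^*$ and Lemma 4 give

$$\operatorname{Ant}_G(x)\subseteq\operatorname{Ant}_{G^*}(x)\subseteq\{w:w\preceq x\}.$$

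Arrows of $G^*$ are strictly increasing for $\preceq$, and its arcs join incomparable nodes. Thus $G^*$ is an AnG. By (A) and Lemma 3(b), Markov equivalence will follow if $G^m_A=(G^*)^m_A$ for every anterior set $A$ of $G^*$. Fix such a set, and distinct $u,v\in A$.

**From $G$ to $G^*$.** Take a collider walk of $G$ between $u$ and $v$ inside $A$. If it is a single edge, then $u,v$ are adjacent in $G^*$. Otherwise list its sections as $u,\rho_1,\dots,\rho_r,v$. The nodes of a section are equivalent under $\preceq$, so sections can be compared.

Repeatedly delete from the list an inner section that is $\preceq$ one of its two current neighbours. By transitivity, each deleted section is always $\preceq$ one of the two surviving sections that enclose it.

When the process stops, consider the last node of a surviving section and the first node of the next one. These nodes are distinct, because they are $u$ and $v$ or one of them is not $\preceq$ the other. By (B), they are adjacent in $G^*$. By the stopping condition, this edge has an arrowhead at each end that lies on an inner section. Lines of $G$ are lines of $G^*$, so the surviving sections form a collider walk of $G^*$ inside $A$.

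**From $G^*$ to $G$.** By Lemma 2(c), for each edge $xy$ of $G^*$ there is a collider walk $\pi_{xy}$ of $G$ inside $\operatorname{Ant}_G(x,y)$. It has the following property.

> **(C)** If $y\notin\operatorname{Ant}_G(x)$, then $\pi_{xy}$ has an arrowhead at $y$.

Indeed, otherwise $\pi_{xy}$ is a line, or it ends in an arrow $y\to z$ with $z\in\operatorname{Ant}_G(x,y)$. Since $z$ cannot be anterior to $y$, both cases give $y\in\operatorname{Ant}_G(x)$.

Let $\pi$ be a shortest collider walk of $G^*$ between $u$ and $v$ inside $A$. If it is a single edge, use $\pi_{uv}$. Otherwise let $y_1,\dots,y_m$ be an inner section, preceded by $y_0$ and followed by $y_{m+1}$. We claim that this section lies in one component of $G$.

Suppose not. Among the components of $G$ meeting the section, choose one that is not anterior to any of the others. Let $y_p,\dots,y_q$ be a maximal run of the section in this component. Then $(p,q)\ne(1,m)$, and

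$$y_p\notin\operatorname{Ant}_G(y_{p-1}),\qquad y_q\notin\operatorname{Ant}_G(y_{q+1}).$$

Inside the section this follows from the choice of the component. At its ends it follows from the arrowheads of $\pi$.

By (C), we can glue $\pi_{y_{p-1}y_p}$ and $\pi_{y_qy_{q+1}}$. At least one of $y_{p-1},y_{q+1}$ lies on the section and so is equivalent to $y_p$ under $\preceq$. By (B), these two nodes are equal or adjacent in $G^*$.

If both lie on the section, they are equal or joined by a line. If $p=1$, they are distinct, and the edge $y_0y_{q+1}$ has the same type and direction as $y_0y_1$. The case $q=m$ is symmetric. In each case $\pi$ can be shortened, which proves the claim.

Now replace each arrow or arc $xy$ of $\pi$ by $\pi_{xy}$. By (C) and the claim, these walks can be glued into a collider walk of $G$ inside $A$. This proves Markov equivalence. Maximality then follows from the definition of $G^*$.

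**Running time.** Distinct nodes are adjacent in $G^m_A$ exactly when they are adjacent in $G$, or both have an edge with an arrowhead into the same connected component of the graph of lines and arcs on $A$. This can be tested in time $O(n^2)$. Lemma 2(c) and Lemma 4(iii) require $O(n^4)$ such tests, and the proof of Lemma 4 supplies the witnesses. ∎

### Proof of Lemma 5

Adjacency refers to $\overline\tau$ throughout. The implication (i)⇒(ii) is immediate.

**(ii)⇒(iii).** A hole consisting of marked nodes violates (ii). So does a hole through a spouse $k$ of $\tau$: all neighbours of $k$ are marked, and the hole has a frame with $b=k$.

It remains to find a hole of the latter kind when a piece $L$ has non-adjacent neighbours $x,y\notin L$. Both are marked. As $\partial\tau$ is complete, we may assume $x\in\tau$, so $x$ has a spouse $k$. Let $\gamma$ be a shortest path from $x$ to $y$ with inner nodes in $L$. No spouse of $\tau$ is adjacent to $L$; in particular, none lies on $\gamma$.

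If $k$ is adjacent to $y$, then $\gamma$ and $k$ form a hole. Otherwise $y\in\tau$, and $y$ has a spouse $k'\ne k$. If $k'$ is adjacent to $x$, then $\gamma$ and $k'$ form a hole. If it is not, then $\gamma$, $k'$ and $k$ do.

**(iii)⇒(i).** By chordality, an obstruction would contain an unmarked node. Take a maximal run of unmarked nodes on it. The run lies in one piece. The two marked nodes that flank it are distinct, and by (iii) they are adjacent. The hole therefore consists of the run and these two nodes, and it is not an obstruction.

Condition (iii) can be tested in polynomial time, and a hole in a non-chordal graph can be found in polynomial time. The proof of (ii)⇒(iii) then constructs the required frame. ∎

### Proof of Lemma 6

Let $G$ be the original graph and $H$ the new one. Put $U=\tau\setminus L$, and let $N$ be the set of nodes of $U$ adjacent to $L$. The set $N$ is nonempty and complete, so $U$ is connected. A node of $\partial\tau$ adjacent to $L$ is adjacent to all of $N$. Hence every node of $\partial\tau$ is adjacent to some node of $U$. This proves the assertions about components and closure graphs.

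A semi-directed cycle of $H$ is semi-directed in $G$, so it consists of lines of $G$. It cannot contain a new arrow, since no line or arrow of $H$ leads from $L$ to $U$. Also, $\operatorname{Ant}_H(x)\subseteq\operatorname{Ant}_G(x)$ for all $x$. Thus $H$ is an AnG.

We apply Lemma 3(b) with the roles of $G$ and $H$ exchanged. Let $A$ be anterior in $H$, and put $A'=\operatorname{Ant}_G(A)$. The set $A\cap\tau$ is $\varnothing$, $\tau$ or $U$. In the first two cases $A'=A$. In the third case $A'=A\cup L$, because each parent of $\tau$ in $G$ is a parent of $U$. Let $u,v\in A$ be distinct. Since $G$ and $H$ have the same adjacencies, we may assume that $u$ and $v$ are not adjacent.

**From $G$ to $H$.** Take a collider walk of $G$ between $u$ and $v$ inside $A'$. If it has an inner section in $\tau$, then $U\subseteq A$, and the section is flanked by nodes of $\partial\tau$. Each flanking node has an edge of the same type to $U$, so the section can be rerouted through $U$. Doing this for all such sections gives a collider walk of $H$ inside $A$.

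**From $H$ to $G$.** Take a shortest collider walk of $H$ between $u$ and $v$ inside $A$. A new arrow can occur only as its first or last edge. Suppose it is the first. Then $u\in N$, and the first inner section lies in $L$.

The node $x$ following that section is a neighbour of $L$ in $\overline\tau$. If the walk ends at $x$, then $x=v$ is adjacent to $u$, contrary to assumption. Otherwise $x$ is a spouse of $L$. Then $u\leftrightarrow x$, and the walk can be shortened. So the walk has no new arrow, and it is a collider walk of $G$. ∎

### Proof of Lemma 7

The new nodes have no parents and no lines, so the resulting graph $D$ is a CG. Let $u$, $v$ and $C$ lie in the node set of $H$. A connecting walk in $H$ becomes one in $D$ when its arcs are replaced.

Conversely, take a shortest connecting walk between $u$ and $v$ in $D$. Suppose it contains $x\leftarrow m\to x$ with $m$ new. No line meets $x$, so each of these two occurrences of $x$ is a section. If $x\in C$, both are colliders, and merging them gives a collider. If $x\notin C$, neither is a collider, and merging them gives a non-collider. In both cases we get a shorter connecting walk.

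Hence new nodes occur only as $x\leftarrow m_{xy}\to y$ with $x\ne y$. Replacing these subwalks by arcs gives a connecting walk in $H$. ∎

### Proof of Lemma 8

Let $T=\{a,b,c,d\}\cap\tau$, so that $a,d\in T$. Let $Y\subseteq\tau$ consist of the nodes of the hole outside the frame. An edge of the hole with an endpoint in $\tau$ is an edge of $G$.

**Two separators in $G$.** Put $A=\operatorname{Ant}_G(a,c)$. For $y\in Y\cup a$, we have $\operatorname{Ant}_G(y,c)=A$, and $y$ is not adjacent to $c$ in $G$. By maximality and Lemma 2(c), it is not adjacent to $c$ in $G^m_A$. By Lemma 1, the set $A\setminus(Y\cup\{a,c\})$ therefore separates $a$ and $c$. Delete nodes from it one at a time until an irreducible separator $C_1$ remains.

Since $C_1\subseteq A$, it meets every path between $a$ and $c$ in $G^m_A$. The path through $Y$ and $d$ shows that $d\in C_1$. If $b\in\tau$, the path $a,b,c$ shows that $b\in C_1$. The same construction for the reversed frame gives an irreducible separator $C_2$ of $b$ and $d$. Thus

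$$T\cap\{b,d\}\subseteq C_1,\qquad T\cap\{a,c\}\subseteq C_2.\tag{2}$$

**The set $R_0$.** It consists of:

- the triples $\langle a,c\mid C_1\rangle$ and $\langle b,d\mid C_2\rangle$, and those obtained from them by deleting one node from the separator;
- a witness for $t\not\preceq e$, for each $t\in T$ and each $e\in\{b,c\}\setminus T$.

These witnesses exist because $e$ has an edge with an arrowhead into $\tau$, the graph is canonical, and all nodes of $\tau$ are equivalent under $\preceq$. There are at most four pairs $(t,e)$. Hence $|R_0|\le2(n-1)+8$.

**The component of $D$.** Let $D$ agree with $G$ on $R_0$. Then $C_1$ and $C_2$ are irreducible separators in $D$, which proves (a). By Lemma 2(d),

$$C_1\subseteq\operatorname{Ant}_D(a,c),\qquad C_2\subseteq\operatorname{Ant}_D(b,d).\tag{3}$$

Among the components of $D$ meeting $T$, choose one, $\sigma$, that is not anterior to any of the others. This choice and the witnesses give

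$$z\in\{a,b,c,d\}\ \text{ and }\ \sigma\subseteq\operatorname{Ant}_D(z)\quad\Longrightarrow\quad z\in\sigma\cap T.\tag{4}$$

By (2) and (3), a node of $T$ in either of the pairs $\{a,c\}$ and $\{b,d\}$ is anterior in $D$ to the other pair. By (4), the set $\sigma\cap T$ therefore meets both pairs, and by (2), $\sigma$ meets $C_1$. Statement (4) also gives $\sigma\cap\{a,c\}\subseteq\tau$.

Finally, suppose that a child of $\sigma$ were anterior to some $z\in\{a,c\}$. By (4), $z\in\sigma$, which yields a semi-directed cycle with an arrow. So $\sigma$ is terminal in $\operatorname{Ant}_D(a,c)$. ∎

### Proof of Proposition 3

Let $G$ be the graph. By Lemma 5, some hole of a closure graph $\overline\tau$ has a frame with $a$ and $c$ marked. Take $C_1$ and $R_0$ from Lemma 8.

Each $x\in\{a,c\}\cap\tau$ has a spouse $k_x$. For each such $x$, add to $R_0$ witnesses for $x\not\preceq k_x$ and $k_x\not\preceq x$, and the triple

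$$\langle x,k_x\mid C_1\setminus k_x\rangle.\tag{5}$$

This triple is not in $\mathcal J(G)$, because $x$ and $k_x$ are adjacent. The resulting set $R$ has at most $2n+16$ triples.

Suppose that $R$ is not a refutation. By (S2), some CG $D$ on a superset of the nodes agrees with $G$ on $R$. Let $\sigma$ be as in Lemma 8, and put $E=\operatorname{Ant}_D(a,c)$. By (3), $C_1\subseteq E$.

In the moral graph of a CG, the only neighbours of a terminal component outside it are its parents. We use this to show that each $x\in\{a,c\}$ is joined to a parent of $\sigma$ by a path in $D^m_E$ that avoids $C_1$. The path may consist of a single node.

**The case $x\in\sigma$.** Here $x\in\tau$, so $k=k_x$ is defined. By the witnesses, neither of $x$ and $k$ is anterior to the other in $D$. Hence $\sigma$ is terminal in $E'=E\cup\operatorname{Ant}_D(k)$, and $k$ is neither in $\sigma$ nor a parent of $\sigma$.

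By (5) and Lemma 1, $D^m_{E'}$ has a path from $x$ to $k$ avoiding $C_1\setminus k$. Its first node outside $\sigma$ is a parent of $\sigma$, and so differs from $k$. The path up to that node avoids $C_1$ and consists of edges of $D$ inside $E$.

**The case $x\notin\sigma$.** The other node $x'$ of $\{a,c\}$ lies in $\sigma$. Choose $s\in\sigma\cap C_1$. By irreducibility, $D^m_E$ has a path from $x$ to $x'$ avoiding $C_1\setminus s$. The part before its first visit to $\sigma$ avoids $C_1$ and ends at a parent of $\sigma$.

Any two parents of $\sigma$ are equal or adjacent in $D^m_E$. The two paths therefore give a path between $a$ and $c$ in $D^m_E$ that avoids $C_1$. Since $E=\operatorname{Ant}_D(a,c,C_1)$, this contradicts Lemma 8(a). ∎

### Proof of Theorem 2

**(⇐)** Use Lemma 6 and Dirac's theorem to split every component of $G^*$ with a chordal closure graph into single nodes. In case (a) no lines remain, and Lemma 7 gives a DAG.

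In case (b), lines remain only in components with empty boundary. Lemma 7 gives a CG $D$ in which no endpoint of a line has a parent. Replace each line $x-y$ by $x\to c_{xy}\leftarrow y$, where $c_{xy}$ is new. This is a DAG, and by (S2), conditioning on the nodes $c_{xy}$ returns $D$. All these steps take polynomial time.

**(⇒)** Let $\mathcal J(G)$ be a margin of the model of a CG $D$, and suppose that a closure graph $\overline\tau$ of $G^*$ has a hole. By Lemma 8, $D$ has a component $\sigma$ with at least two nodes that contains some $t\in\tau$. So $D$ is not a DAG, which proves (a).

For (b), (S2) lets us choose $D$ so that no endpoint of a line has a parent. Then $\operatorname{Ant}_D(t)=\sigma$. Suppose that $e\in\partial\tau$. Since $t\not\preceq e$, we have $t\notin\operatorname{Ant}_D(e)$. Thus $\sigma$ and $\operatorname{Ant}_D(e)$ are disjoint anterior sets, and no edge of $D$ joins them. By Lemma 1, $t\perp e\mid\varnothing$.

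In $G^*$, however, an edge from $e$ into $\tau$ followed by lines to $t$ is connecting given $\varnothing$. Hence $\partial\tau=\varnothing$. ∎

### Proof of Theorem 3

Let $V$ be the node set of $F_n$. The anterior sets are the subsets of $\{k,l\}$, the set $V\setminus k$, and $V$. The graph $(F_n)^m_A$ has no edge for $A=\{k,l\}$, lacks only $li$ for $A=V\setminus k$, and lacks only $kj$ for $A=V$. In the last case, $kl$ comes from $k\leftrightarrow i-j\leftarrow l$, and $li$ comes from $l\to j-i\leftrightarrow k\leftrightarrow i$.

By Lemma 1, the nontrivial statements of $\mathcal J(F_n)$ are, up to symmetry,

$$k\perp l\mid\varnothing,\qquad l\perp i\mid W\cup j,\qquad k\perp j\mid W\cup\{i,l\}.\tag{6}$$

**Proof of (a).** The first statement in (6) fails when any $y\in\tau$ is added to the separator, so $y\not\preceq k$ and $y\not\preceq l$. The second fails when $k$ is added, so $k\not\preceq y$. As $F_n$ is maximal, it is canonical. The hole $k,i,j,l$ is an obstruction, and Theorem 1 applies.

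**Proof of (b).** It suffices to show that removing one node, by either operation, gives a DAG model. Unless we condition on a node of $W$, at most one statement of (6) survives.

A model with no nontrivial statement is induced by a complete DAG. For a model with the single statement $u\perp v\mid C$, order the nodes as $C$, then $u,v$, then the rest. Delete $u\to v$ from the complete DAG with this order.

If we condition on $w\in W$, the last two statements survive, with $W\setminus w$ in place of $W$. Take the complete DAG with order $W\setminus w,\ j,\ l,\ i,\ k$, and delete $l\to i$ and $j\to k$.

In each of these DAGs, the parents of the later node of a non-adjacent pair form a separator. It is the only one, because each of those parents is a non-collider on a two-edge path between the pair, and every other node is a common child.

**Proof of (c).** For $n\le5$ the set of triples is empty, so let $n\ge6$. For $w\in W$, put $W'=W\setminus w$, which is nonempty. Construct $H_w$ as follows:

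- take the complete DAG on $V\setminus k$ with order $l,\ W',\ i,\ j,\ w$;
- delete the arrows $l\to i$, $l\to j$ and $i\to w$;
- add the arcs $k\leftrightarrow y$ for $y\in W'\cup i$.

This graph has no lines, so by Lemma 7 its model is a margin of a DAG model. We claim that $H_w$ and $F_n$ agree on every triple whose conditioning set $C$ satisfies $C\cap W\ne W'$.

The non-adjacent pairs of $H_w$ are $kl$, $kj$, $kw$, $li$, $lj$ and $iw$. The pair $kl$ is separated by $\varnothing$. It has no other separator, because the first node $y$ of $W'$ is anterior to all of $V\setminus\{k,l\}$ and $k\leftrightarrow y\leftarrow l$.

For each of the other five pairs, every node of $W'$ is a non-collider on a two-edge path between the pair. A separator $C$ with $C\cap W\ne W'$ must therefore contain all of $W$. This excludes the pairs $kw$ and $iw$, and the path $l\to w\leftarrow j$ excludes $lj$. Two pairs remain. Let $y\in W'$.

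- For $li$, the path $l\to y\leftrightarrow k\leftrightarrow i$ forces $k\notin C$, and $l\to w\leftarrow j\leftarrow i$ forces $j\in C$. Thus $C=W\cup j$. This is a separator, since $V\setminus k$ is anterior and induces a DAG in which $l$ and $i$ have no common child.
- For $kj$, the path $k\leftrightarrow i\to j$ forces $i\in C$, and $k\leftrightarrow y\leftarrow l\to w\leftarrow j$ forces $l\in C$. Thus $C=W\cup\{i,l\}$. This is a separator, since a collider walk from $j$ with an inner section must start with $j\to w$ and end at a parent of $w$.

These are exactly the statements in (6), which proves the claim.

Each triple satisfies $C\cap W=W\setminus w$ for at most one $w\in W$. Given fewer than $|W|=n-4$ triples, we can therefore choose $w$ so that $H_w$ agrees with $F_n$ on all of them. ∎

## References

[1] Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Stat.* **24** 81–102.

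[2] Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence* 135–144.

[3] Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* **25** 71–76.

[4] Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Stat.* **17** 333–353.

[5] Lauritzen, S. and Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Ann. Statist.* **46** 2251–2278.

[6] Lauritzen, S. L. and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17** 31–57.

[7] Li, S. (2008). Causal models have no complete axiomatic characterization. arXiv:0804.2401.

[8] Meek, C. and Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

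[9] Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30** 962–1030.

[10] Sadeghi, K. (2016). Marginalization and conditioning for LWF chain graphs. *Ann. Statist.* **44** 1792–1816. Numbering follows arXiv:1405.7129.

[11] Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *J. Mach. Learn. Res.* **18**(148) 1–29.

[12] Shpitser, I. (2015). Segregated graphs and marginals of chain graph models. In *Advances in Neural Information Processing Systems* **28**.

[13] Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes* **B** 377–396.

[14] Studený, M., Roverato, A. and Štěpánová, Š. (2009). Two operations of merging and splitting components in a chain graph. *Kybernetika* **45** 208–248.

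[15] Teh, K. Z., Sadeghi, K. and Soo, T. (2026). Interpretable causal graphical models for equilibrium systems with confounding. arXiv:2603.24859.
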